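# Barrier Functions for Timed Output Specifications: The Required Arity Equals the Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier function methods enforce a conjunction of Signal Temporal Logic (STL) tasks by adding one constraint per task to a Quadratic Program (QP). Under control bounds, these constraints can conflict even when the specification is easy to satisfy. We determine how many tasks each constraint must take into account. We consider conjunctions of "always" formulae that bound one output of relative degree $m$, whose $m$-th derivative can be assigned freely within a bound. The answer is exactly $m$. We construct explicit barrier functions, each involving at most $m$ tasks, whose QP stays feasible and enforces every such specification that could be met with a fraction $1/C_m$ of the available bound. The factor $C_m$ is independent of the number, spacing and duration of the tasks. It is very large for general $m$, and $23$ suffices for $m=2$. With fewer than $m$ tasks per hard constraint, no finite factor is possible. If the specification confines the output to $[-R,R]$, a look-ahead horizon of order $R^{1/m}$ is sufficient and, in the worst case, necessary.

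## I. Introduction

Control Barrier Functions (CBFs) turn a state constraint into an inequality that is affine in the control, so that a safe control can be computed by a Quadratic Program (QP) [1]. Constraints of high relative degree were treated in [2], [3], and time-varying CBFs for Signal Temporal Logic (STL) [4] were introduced in [5]. Xiao, Belta and Cassandras [6] joined these two directions with High Order Control Lyapunov-Barrier Functions (HOCLBFs). They split a formula into atomic formulae, give each its own HOCLBF, and place the constraints that fall within a horizon $H$ in one QP. Conflicting constraints are relaxed, $H$ is taken as large as computation allows, and feasibility under tight control bounds is left open.

Later and related works address parts of this difficulty. Conditions for several CBFs to share a control are given in [7], [8], and an analytical filter for integrator chains with state and input bounds is given in [9]. For second order systems, Breeden and Panagou [10] remove conflicting states by iteratively adding CBFs. A deadline of relative degree one is handled under control bounds in [11], where higher relative degrees and conflicts between requirements are listed as future work. Other methods first schedule the tasks [12] or plan a trajectory for the whole formula [13]. To our knowledge, it has not been determined how many formulae a barrier constraint must combine in order to keep the QP feasible for every specification that has enough control margin. We call this number the *arity*.

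In this paper, we determine the arity for conjunctions of "always" formulae that bound a scalar output of relative degree $m$. We assume that the $m$-th derivative of the output can be assigned freely in a bounded interval. The results are as follows.

1. No rule of arity below $m$ works, however large the control margin (Thm. 1). In particular, for $m\ge2$, no choice of gains makes one hard HOCLBF constraint per formula sufficient.
2. An explicit rule of arity $m$ works, with a margin $C_m$ that depends only on $m$ (Thm. 2). It plans no trajectory and relaxes no constraint, and the predicates need not hold initially.
3. For outputs confined to $[-R,R]$, the horizon needed in the worst case is of order $R^{1/m}$, regardless of the number of tasks (Thm. 3).

"Eventually" formulae are covered once their witness times are fixed. We show that without this step, or when predicates on the derivative of the output are also allowed, no bounded arity suffices.

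The barriers are built from divided differences, whose use in testing for smooth interpolants goes back to Whitney [14]. The finiteness principles of [15], [16] show that the existence of one smooth function satisfying convex constraints can be tested on boundedly many points at a time. A barrier method needs more: the test must remain true under every control that the QP accepts. Our proof of this adapts the exchange argument of Chebyshev approximation [17]. The hierarchy of gains is in the spirit of nested saturations [18], and gains that grow near a deadline also appear in prescribed-time safety [19].

## II. Preliminaries

### A. Output Dynamics

Consider the affine control system
$$\dot x=f(x)+g(x)u,\qquad u\in U,\tag{1}$$
with a smooth scalar output $y=b(x)$ such that $L_gL_f^ib\equiv0$ for $i\le m-2$. Let $\xi=(\xi_0,\dots,\xi_{m-1})$, where $\xi_i=L_f^ib(x)=y^{(i)}$. Then
$$y^{(m)}=v,\qquad v:=L_f^mb(x)+L_gL_f^{m-1}b(x)\,u.\tag{2}$$

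**Definition 1.** *(Authority)* System (1) has authority $C$ if, at every $x$, each value $v\in[-C,C]$ is produced by some $u\in U$.

We work with (2) and refer to $\xi$ as the state. A *trajectory* is a function $y$ whose $(m-1)$-th derivative is Lipschitz. Conditions on $v$ are understood to hold almost everywhere.

### B. Signal Temporal Logic

An *atomic formula* has the form $\mathcal G_{[t_a,t_b]}(\sigma(y-a)\ge0)$, where $\sigma\in\{+1,-1\}$, $a\in\mathbb R$, $0\le t_a\le t_b\le T$ and $t_b>0$. It holds if the predicate is true at all times in $[t_a,t_b]$. A *specification* is a finite conjunction of atomic formulae. It is *$M$-feasible* from $\xi^0$ if it is satisfied by a trajectory with $\xi(0)=\xi^0$ and $|v|\le M$.

A *checkpoint* is a triple $(s,\sigma,a)$ with $s\in(0,T]$. It is met if $\sigma(y(s)-a)\ge0$. By continuity of $y$, a specification is equivalent to a set $\Phi$ of checkpoints, possibly infinite. Our positive results hold for arbitrary sets $\Phi$, and hence also for time-varying thresholds.

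**Example:** Let $\ddot y=v$, and require $y(s)\le0$ and $y(s+h)\ge Vh$. When $h$ is small, a system resting at the origin meets either checkpoint with almost no effort. Meeting both requires speed $V$, which may take a long time to build up.

### C. Divided Differences

For $s_1<\dots<s_l$, the divided difference of a function $F$ is
$$[s_1,\dots,s_l]F=\sum_{i=1}^l(-1)^{l-i}\omega_iF(s_i),\qquad \omega_i:=\prod_{r\ne i}|s_i-s_r|^{-1}.\tag{3}$$
Repeated nodes are interpreted through derivatives. We use the Peano formula [20]: if $z_0\le\dots\le z_m$ and $z_0<z_m$, then every trajectory satisfies
$$m!\,[z_0,\dots,z_m]y=\int_{z_0}^{z_m}N(r)\,y^{(m)}(r)\,dr,\tag{4}$$
where the B-spline $N$ is a probability density bounded by $m/(z_m-z_0)$.

Throughout, $\chi:\mathbb R\to[0,1]$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

## III. Problem Formulation and Approach

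**Definition 2.** *(Rule of arity $k$)* A rule of arity $k\ge1$ assigns a set $V_S\subseteq\mathbb R$ to every set $S$ of at most $k$ atomic formulae. The set $V_S$ may depend in any way on $S$, $T$, the time $t$ and the history $\xi|_{[0,t]}$. Given a bound $C$, a trajectory is *admissible* for a specification if $|v|\le C$ and $v(t)\in V_S$ for every set $S$ of at most $k$ of its conjuncts.

Imposing one hard HOCLBF constraint per atomic formula on (2) is a rule of arity one. This remains true if the gains of each constraint depend on the initial state, switch, or adapt to the trajectory.

**Definition 3.** *($C$-completeness)* A rule is $C$-complete if the following holds for every $T$, every $\xi^0$, and every specification that is $1$-feasible from $\xi^0$. Each admissible trajectory from $\xi^0$ on an interval $[0,t_1]$, $0\le t_1\le T$, has an admissible continuation to $T$, and each admissible trajectory from $\xi^0$ on $[0,T]$ satisfies the specification.

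The bound $1$ is a normalization. After rescaling $y$, a $C$-complete rule uses authority $M$ to enforce every $(M/C)$-feasible specification.

**Problem 1.** Given $m$, find the least arity of a rule that is $C$-complete for some finite $C$, and construct such a rule.

Our approach is to attach barrier functions to sequences of checkpoints with alternating signs. The divided differences of such a sequence obey a triangular system of differential equations, which gives invariance for each sequence separately. The main step is to show that sequences demanding a larger control and sequences demanding a smaller one are never active together.

## IV. Joint High Order Barrier Functions

### A. A Lower Bound on the Arity

**Theorem 1.** Let $C\in(0,\infty)$.

(i) No rule of arity $k<m$ is $C$-complete.

(ii) No rule of any finite arity is $C$-complete if the atomic formulae are extended to include $\mathcal F_I(y\ge a)$, where $\mathcal F$ denotes "eventually". For $m\ge2$, the same holds if they are extended to include $\mathcal G_I(\dot y\le0)$.

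*Proof.* Start from $\xi^0=0$. It suffices to find a specification $\varphi$ and a time $L\in(0,T)$ such that:

- (a) $\varphi$ is $1$-feasible;
- (b) every set $S$ of at most $k$ conjuncts is satisfied by a trajectory with $|v|\le1$ that vanishes on $[0,L]$;
- (c) no trajectory with $|v|\le C$ that vanishes on $[0,L]$ satisfies $\varphi$.

Indeed, suppose a rule of arity $k$ is $C$-complete. By (b), the conjunction of $S$ with $\mathcal G_{[0,L]}(y\ge0)$ and $\mathcal G_{[0,L]}(y\le0)$ is $1$-feasible. It therefore has an admissible trajectory, which must vanish on $[0,L]$. Hence $0\in V_S$ along the zero trajectory on $[0,L]$. This holds for every $S$, so resting until $L$ is admissible for $\varphi$. By (a), this motion has an admissible continuation that satisfies $\varphi$, contradicting (c).

(i) Let $T=L+2$, $s^*=L+1$, and $s_i=s^*+ih$ for $i=1,\dots,m$, where $0<h\le1/m$. Let
$$W(s)=\frac{3C\,(s-s^*)^{m-1}}{(m-1)!},$$
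and let $\varphi$ consist of the checkpoints $(s_i,(-1)^{m-i},W(s_i))$.

The trajectory $\chi(t/s^*)W(t)$ meets all of them. Its $m$-th derivative is $O(C/s^*)$ by the Leibniz rule, so (a) holds for large $L$.

If checkpoint $i_0$ is omitted, the others are met by the polynomial
$$\widetilde W(s)=W(s)-\frac{3C}{(m-1)!}\prod_{i\ne i_0}(s-s_i).$$
Its coefficients in powers of $s-s^*$ tend to zero with $h$. Thus $\chi(t-L)\widetilde W(t)$ gives (b) for small $h$.

Finally, if $y$ satisfies $\varphi$, then (3) gives $[s_1,\dots,s_m]y\ge[s_1,\dots,s_m]W=3C/(m-1)!$. So $y^{(m-1)}\ge3C$ somewhere in $[L,L+2]$. A trajectory with $|v|\le C$ that rests until $L$ has $|y^{(m-1)}|\le2C$ there, which proves (c).

(ii) Let $T=(k+1)L$ and $I_i=[iL,(i+1)L]$. In the first case, take $\mathcal F_{[0,T]}(y\ge1)$ together with $\mathcal G_{I_i}(y\le0)$ for $i=1,\dots,k$. For large $L$, a bump of height $1$ with $|v|\le1$ fits in any one window. Placing it in $I_0$ gives (a). Placing it in an omitted window, or resting if the $\mathcal F$ formula is omitted, gives (b). Property (c) is immediate.

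In the second case, take $\mathcal G_{[T,T]}(y\ge1)$ together with $\mathcal G_{I_i}(\dot y\le0)$ for $i=1,\dots,k$, and use a smooth step in place of the bump. ∎

**Remark 1.** The failing trajectory uses $v=0$ until time $L$, which is the control that a QP minimizing $v^2$ selects. Also, corridors of zero width are not needed when the rule consists of inequalities $\alpha(t,\xi)v\ge\beta(t,\xi)$ with continuous coefficients. With the corridor $|y|\le\varepsilon$ on $[0,L]$ and $\varepsilon\to0$, we have $\xi\to0$ uniformly and $v\to0$ weakly, so again $\beta(t,0)\le0$.

### B. Construction and Invariance

**Definition 4.** *(Chain)* A chain of length $l$ at time $t$ is a sequence $A=((s_i,\sigma_i,a_i))_{i=1}^l$ of checkpoints of $\Phi$ with $t<s_1<\dots<s_l$ and $\sigma_{i+1}=-\sigma_i$. It is *positive* if $\sigma_1=1$ and *negative* otherwise. We write $A_r$ for its first $r$ checkpoints, $\tau_i=s_i-t$, and $\pi(A)=\tau_1\cdots\tau_l$.

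Let $P_j(s)=\sum_{r=0}^j\xi_r(s-t)^r/r!$, with $P_{-1}=0$. For $1\le l\le m+1$, define the *margin* of $A$ by
$$e(A)=m!\sum_{i=1}^l\omega_i\,\frac{\sigma_i\,(P_{m-l}(s_i)-a_i)}{\tau_i^{\,m+1-l}}.\tag{5}$$
For $l=m+1$, it depends on neither $t$ nor $\xi$. When $A$ is fixed, we write $e_r=e(A_r)$ and $e_0=\sigma_1v$.

**Lemma 1.** Let $A$ be a chain of length $l\le m+1$, and let $j=m-l$.

(a) If a trajectory has state $\xi$ at time $t$ and meets the checkpoints of $A$, then $e(A)\ge-\int N|v|$. Here $N$ is the density in (4) for the nodes $t$ (taken $j+1$ times) and $s_1,\dots,s_l$.

(b) If $l\le m$, then $e(A)$ depends on the state only through $\xi_0,\dots,\xi_j$. It is affine in these, with slope $\sigma_1/\pi(A)$ with respect to $m!\,\xi_j/j!$.

(c) If $l\le m$, then along every trajectory
$$\tau_l\,\dot e_l=(m+1-l)(e_l+e_{l-1}).\tag{6}$$

*Proof.* Put $q_j(s_i)=(P_j(s_i)-a_i)/\tau_i^{j+1}$. Since $\sigma_i=(-1)^{l-i}\sigma_l$, we have $e(A)=m!\,\sigma_l[s_1,\dots,s_l]q_j$.

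(a) Replacing $a_i$ by $y(s_i)$ cannot increase (5). The result is $-m!\,\sigma_l[t,\dots,t,s_1,\dots,s_l]y$, to which (4) applies.

(b) The slope is $\sigma_l[s_1,\dots,s_l](s-t)^{-1}=\sigma_l(-1)^{l-1}/\pi(A)$.

(c) Set $\xi_m=v$, which also defines $P_m$ and $q_m$. From $\frac{d}{dt}P_j(s)=\xi_{j+1}(s-t)^j/j!$ we get $\dot q_j=(j+1)q_{j+1}$. Moreover,
$$\tau_l\,q_{j+1}(s)=q_j(s)+\frac{\xi_{j+1}}{(j+1)!}+(s_l-s)\,q_{j+1}(s).$$
Apply $m!\,\sigma_l[s_1,\dots,s_l]$. The first term gives $e_l$. If $l\ge2$, the second gives $0$ and the third gives $-m!\,\sigma_l[s_1,\dots,s_{l-1}]q_{j+1}=e_{l-1}$. If $l=1$, the second gives $\sigma_1v$ and the third gives $0$. ∎

We now fix the gains. Let $c_m=\gamma_m=3$ and, for $l=m-1,\dots,1$, let
$$c_l=(12\gamma_{l+1})^{l+2},\tag{7}$$
$$p_{l+1}=c_l+\gamma_{l+1},\qquad\gamma_l=c_l+\frac{m-l}{m+1-l}\,p_{l+1}^2.\tag{8}$$
Let $p_1=2\gamma_1+1$ and $C_m=\gamma_1+1$. Then $3\le c_l\le\gamma_l<C_m$ for all $l$.

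**Definition 5.** *(Joint barrier functions)* For a chain $A$ of length $k\le m$, let
$$\psi_k(A)=e_k+c_k,\qquad\psi_l(A)=e_l+c_l+p_{l+1}\big(\psi_{l+1}(A)-1\big),\quad1\le l<k.\tag{9}$$
The control constraint of $A$ is
$$\sigma_1v\ge\gamma_1-p_1\psi_1(A).\tag{10}$$
The set $\mathcal C(t)$ consists of the states at which $\psi_l(A)\ge0$ for all $l$ and all chains $A$ at time $t$ of length at most $m$.

Let $h^+$ be the smaller of $1$ and the infimum of $\psi_1(A)$ over positive chains of length at most $m$. Define $h^-$ in the same way from negative chains. All the constraints (10), together with $|v|\le C_m$, are equivalent to
$$\gamma_1-p_1h^+(t,\xi)\;\le\;v\;\le\;p_1h^-(t,\xi)-\gamma_1.\tag{11}$$

**Example revisited:** The two checkpoints form a negative chain. At the origin its margin is $e_2=-2V/(s+h-t)$. Thus its barrier detects the required speed when the remaining time is of order $V$, however small $h$ is.

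**Lemma 2.** Let $A$ be a chain of length $k\le m$ at time $t_0$, and let $t_0\le t_1<s_1$. Suppose a trajectory satisfies (10) for $A_1,\dots,A_k$ on $[t_0,t_1]$. If all $\psi_l(A_r)$, $1\le l\le r\le k$, are nonnegative at $t_0$, then they are nonnegative on $[t_0,t_1]$.

*Proof.* Let $\nu(t)$ be the maximum of $0$ and all the $-\psi_l(A_r)$. Since $\psi_l(A_l)=e_l+c_l$, we have $e_l\ge-c_l-\nu$ for $l\ge1$. Below, $\kappa$ denotes constants that depend only on the gains. Fix $r$ and write $\psi_l=\psi_l(A_r)$. We claim that
$$\tau_l\dot\psi_l\ge(m+1-l)(e_{l-1}-\gamma_l)-\kappa\nu.\tag{12}$$
For $l=r$, this follows from (6) and $c_r\le\gamma_r$. If (12) holds for $l+1$, then
$$\tau_{l+1}\dot\psi_{l+1}\ge-(m-l)(c_l+\gamma_{l+1})-\kappa\nu=-(m-l)p_{l+1}-\kappa\nu.$$
The right side is negative and $0<\tau_l<\tau_{l+1}$, so the same bound holds for $\tau_l\dot\psi_{l+1}$. By (6) and (9),
$$\tau_l\dot\psi_l\ge(m+1-l)(e_{l-1}-c_l)-(m-l)p_{l+1}^2-\kappa\nu.$$
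By (8), this is (12).

For $l\ge2$, (8) and (9) give $e_{l-1}-\gamma_l=\psi_{l-1}-p_l\psi_l$. For $l=1$, (10) gives $e_0-\gamma_1\ge-p_1\psi_1$. Hence $\tau_l\dot\psi_l\ge-\kappa\nu$ wherever $\psi_l\le0$. The function $\nu$ is Lipschitz on $[t_0,t_1]$, and it follows that $\dot\nu\le\kappa\nu/(s_1-t_1)$ almost everywhere. Since $\nu(t_0)=0$, Gronwall's inequality gives $\nu\equiv0$. ∎

### C. Absence of Conflicts

**Definition 6.** *(Coherence)* The set $\Phi$ is coherent if:

- (C1) $a\le a'$ whenever $(s,+1,a)$ and $(s,-1,a')$ belong to $\Phi$;
- (C2) $e(D)\ge-1$ for every chain $D$ of length $m+1$.

We will show that, for coherent $\Phi$, the interval (11) is nonempty on $\mathcal C(t)$. The proof adjusts one coordinate of $\xi$ at a time.

Lemmas 3–5 use the following setting. Time is shifted so that $t=0$, and $\Phi$ is a finite set of checkpoints with positive times that satisfies (C1). We fix $l\in\{1,\dots,m\}$, $j=m-l$, and the coordinates $\xi_0,\dots,\xi_{j-1}$. Put
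$$X=\frac{m!\,\xi_j}{j!},\qquad d_i=\frac{m!\,(a_i-P_{j-1}(s_i))}{s_i^{\,j}}.$$
For chains $D$ of length $l+1$ and $A$ of length $l$, (5) becomes
$$e(D)=-\sum_{i\in D}\omega_i\sigma_id_i,\qquad e(A;X)=\sum_{i\in A}\omega_i\sigma_i\frac{X-d_i}{s_i},$$
where the weights $\omega_i>0$ are those of the chain in question. We assume that, for some $K\ge1$,
$$e(D)\ge-K\quad\text{for all chains $D$ of length }l+1.\tag{13}$$

For a function $Q$ on $[0,\infty)$, let $r_i=\sigma_i(Q(s_i)-d_i)$. If $\sigma^*$ denotes the last sign of a chain, then (3) gives
$$e(D)=\sum_{i\in D}\omega_ir_i-\sigma^*(D)\,[D]Q,\qquad e(A;Q(0))=\sum_{i\in A}\frac{\omega_ir_i}{s_i}-\sigma^*(A)\,[0,A]Q.\tag{14}$$
Here a chain inside brackets stands for its times.

Given $\lambda\ge0$ and $\varepsilon>0$, write $\pi_\varepsilon(Z)=\prod_{s\in Z}(s+\varepsilon)$. For a set $Z$ of $l+1$ distinct nonnegative nodes, let
$$\theta(Z)=K+\frac{\lambda}{\pi_\varepsilon(Z)}=[Z]G,\qquad G(s):=Ks^l+\frac{(-1)^l\lambda}{s+\varepsilon}.$$
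A chain $B$ of length $l$ is *binding at $X$* if $e(B';X)\ge-\theta(0,B')$ for all chains $B'$ of the same length and first sign as $B$, with equality for $B'=B$.

**Lemma 3.** *(Exchange)* Let $B$ be binding at $X$, and let $A$ be a chain of length $l$ with the opposite first sign. Then at least one of the following holds:

(a) $e(A;X)\ge\theta(0,A)$;

(b) appending some checkpoint of $A$ to the end of $B$ gives a chain $D$ with $e(D)<\theta(D)$.

*Proof.* Let $Q$ be $\sigma^*(B)G$ plus the polynomial of degree less than $l$ for which $r_i=0$ on $B$. By (14), $e(B;Q(0))=-\theta(0,B)=e(B;X)$. Hence $Q(0)=X$ by Lemma 1(b).

Suppose (b) fails. We show that $r_i\ge0$ for each checkpoint $i$ of $A$. Since the signs of $B$ alternate, one of four cases occurs.

1. Checkpoint $i$ has the time of a member of $B$ and the opposite sign. Then $r_i\ge0$ by (C1).
2. Checkpoint $i$ can replace a member of $B$ of the same sign to give a chain $B'$. By (14), $e(B';X)=\omega_ir_i/s_i-\theta(0,B')$. Since $B$ is binding, $r_i\ge0$.
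3. Placing $i$ before $B$ gives a chain $D$. Then $\omega_ir_i=e(D)+\theta(D)\ge0$ by (13) and (14).
4. Placing $i$ after $B$ gives a chain $D$. Now $\sigma^*(D)=-\sigma^*(B)$, so $\omega_ir_i=e(D)-\theta(D)$. This is nonnegative because (b) fails.

Since $\sigma^*(A)=-\sigma^*(B)$, (14) now gives (a). ∎

**Lemma 4.** There is an $X_0$ such that $e(A;X_0)\ge-K$ for all chains $A$ of length $l$.

*Proof.* The margins of positive chains increase with $X$, and those of negative chains decrease. The claim is clear if either kind is absent. Otherwise, take $\lambda=0$, so that $\theta\equiv K$. Let $X^-$ be the least value at which all positive chains have margin at least $-K$, and let $X^+$ be the greatest such value for negative chains. Some positive chain $A$ is binding at $X^-$, and some negative chain $B$ is binding at $X^+$.

By the symmetry $y\mapsto-y$, we may assume that $A$ ends no later than $B$. Then alternative (b) of Lemma 3 is impossible, so $e(A;X^+)\ge K>e(A;X^-)$. Thus $X^+>X^-$, and any value between them works. ∎

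The next lemma converts spare margin at length $l+1$ into a large margin at length $l$.

**Lemma 5.** Let $\Delta,\Gamma\ge0$, and suppose that every negative chain $D$ of length $l+1$ satisfies
$$e(D)\ge-K+\Delta/\pi(D).\tag{15}$$
Then there is an $X$ such that:

(a) every chain $A$ of length $l$ has $e(A;X)\ge-3K\,(4(\Gamma+K))^{l+1}$;

(b) every positive chain $A$ of length $l$ with $s_l\,\pi(A)\le\Delta$ has $e(A;X)\ge\Gamma$.

*Proof.* If there is no negative chain of length $l$, take $X$ large. Otherwise, let $X_0$ be given by Lemma 4. Fix a chain $A$ as in (b), let $\delta$ be its last time, and choose
$$\varepsilon=\frac{\delta}{2(\Gamma+K)},\qquad\lambda=2K(2\delta)^{l+1}.$$
Let $X_A$ be the greatest value at which all negative chains $B'$ of length $l$ have margin at least $-\theta(0,B')$. Then $X_A\ge X_0$, and some negative chain $B$ is binding at $X_A$. Property (a) holds at $X_A$. For positive chains this follows from $X_A\ge X_0$, and for negative chains from
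$$\theta(0,B')\le K+\lambda\varepsilon^{-l-1}\le3K(4(\Gamma+K))^{l+1}.$$

We show that $e(A;X_A)\ge\Gamma$. In alternative (a) of Lemma 3, since $\varepsilon\le\delta$,
$$e(A;X_A)\ge\frac{\lambda}{\varepsilon(2\delta)^l}=8K(\Gamma+K)\ge\Gamma.$$

In alternative (b), the chain $D$ is negative and all its times are at most $\delta$. Hence $2K\le\lambda/\pi_\varepsilon(D)$. Combining $e(D)<\theta(D)$ with (15) gives
$$\Delta<2\lambda\frac{\pi(D)}{\pi_\varepsilon(D)}\le2\lambda\frac{\pi(B)}{\pi_\varepsilon(B)}.$$
The function $e(B;\cdot)$ has slope $-1/\pi(B)$. It is at least $-K$ at $X_0$ and equals $-K-\lambda/(\varepsilon\pi_\varepsilon(B))$ at $X_A$. Therefore
$$X_A-X_0\ge\frac{\lambda\,\pi(B)}{\varepsilon\,\pi_\varepsilon(B)}>\frac{\Delta}{2\varepsilon}\ge(\Gamma+K)\,\pi(A).$$
Since $e(A;\cdot)$ has slope $1/\pi(A)$ and $e(A;X_0)\ge-K$, we again get $e(A;X_A)\ge\Gamma$.

Finally, let $X$ be the largest of $X_0$ and the finitely many values $X_A$. Property (a) holds at each of these values, and (b) follows by monotonicity. ∎

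**Lemma 6.** Let $\Phi$ be coherent, finite or not, and let $\xi\in\mathcal C(t)$. Then $h^+=1$ or $h^-=1$.

*Proof.* A counterexample would involve only two chains, and the hypotheses pass to subsets of $\Phi$. So we may assume that $\Phi$ is finite, with all times greater than $t=0$. We prove the following statement for $l=m,\dots,1$.

$(\mathrm P_l)$ There is a state that differs from $\xi$ only in coordinate $m-l$ and at which $\psi_l(A)\ge2$ for all chains $A$ of length between $l$ and $m$.

For $l=m$, this follows from (C2), Lemma 4 with $K=1$, and $c_m=3$.

Suppose $(\mathrm P_{l+1})$ holds with a state $\xi'$. Let $j=m-l$ and
$$\Delta=\frac{m!\,(\xi'_{j-1}-\xi_{j-1})}{(j-1)!}.$$
By symmetry, assume $\Delta\ge0$. By Lemma 1(b) and (9), every chain $A$ of length between $l+1$ and $m$ satisfies
$$\psi_{l+1}(A)\big|_{\xi}=\psi_{l+1}(A)\big|_{\xi'}-\frac{\sigma_1\Delta}{\pi(A_{l+1})}\ge2-\frac{\sigma_1\Delta}{\pi(A_{l+1})}.\tag{16}$$

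Fix the coordinates $\xi_0,\dots,\xi_{j-1}$ of $\xi$, and take $K=c_{l+1}$ and $\Gamma=\gamma_{l+1}+2$. Condition (13) holds because $\xi\in\mathcal C(t)$. Condition (15) follows from (16) applied to negative chains of length $l+1$. Change coordinate $j$ of $\xi$ to the value given by Lemma 5. This does not affect $\psi_{l+1}$.

Since $K\le\gamma_{l+1}$ and $\Gamma+K\le3\gamma_{l+1}$, Lemma 5(a) and (7) give $e_l\ge-c_l/4\ge2-c_l$ for every chain. Thus $\psi_l(A)\ge2$ if $A$ has length $l$, or if $\psi_{l+1}(A)\ge1$.

In the remaining case, $0\le\psi_{l+1}(A)<1$. By (16), $A$ is positive and $\Delta>\pi(A_{l+1})\ge s_l\,\pi(A_l)$. Lemma 5(b) gives $e_l\ge\Gamma$, and so
$$\psi_l(A)\ge\Gamma+c_l-p_{l+1}=2.$$
This proves $(\mathrm P_l)$.

Let $\xi'$ be the state given by $(\mathrm P_1)$. If $\xi'_{m-1}\ge\xi_{m-1}$, then every negative chain has $\psi_1\ge2$ at $\xi$, by Lemma 1(b). Otherwise, the same is true of every positive chain. ∎

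### D. Joint Barrier Functions for STL Satisfaction

**Theorem 2.** Let $\Phi$ be any set of checkpoints for (2).

(i) If a trajectory with $|v|\le1$ meets $\Phi$, then $\Phi$ is coherent. Along that trajectory, $\xi(t)\in\mathcal C(t)$ and (11) reduces to $|v|\le C_m$.

(ii) If $\Phi$ is coherent and $\xi\in\mathcal C(t)$, then (11) defines a subinterval of $[-C_m,C_m]$ of length at least $1$.

(iii) If $\xi(t_0)\in\mathcal C(t_0)$, then every trajectory satisfying (11) on $[t_0,t_1]$ stays in $\mathcal C(t)$ and meets all checkpoints with times in $(t_0,t_1]$.

(iv) If $\Phi$ is coherent, then from every state in $\mathcal C(t_0)$ there is a trajectory satisfying (11) on $[t_0,T]$. If $\Phi$ is also finite, projecting any bounded measurable reference $v_{\rm ref}(t)$ onto (11) gives a feedback that is locally Lipschitz in $\xi$ between checkpoint times and has a unique closed-loop trajectory.

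*Proof.* (i) Condition (C1) is clear. By Lemma 1(a), all margins are at least $-1$, which includes (C2). Downward induction in (9) gives $\psi_l\ge c_l-1\ge2$, so $h^+=h^-=1$.

(ii) We have $h^\pm\in[0,1]$, and $h^++h^-\ge1$ by Lemma 6. The length of the interval is $p_1(h^++h^-)-2\gamma_1\ge1$.

(iii) Invariance follows from Lemma 2, applied to each chain. For a single checkpoint $(s,\sigma,a)$, the inequality $\psi_1\ge0$ reads
$$\sigma(P_{m-1}(s)-a)\ge-c_1(s-t)^m/m!.$$
Letting $t\uparrow s$ shows that the checkpoint is met.

(iv) First let $\Phi$ be finite. Denote the lower and upper bounds in (11) by $\underline v$ and $\overline v$, and apply $v=\min\{\overline v,\max\{\underline v,v_{\rm ref}\}\}$. Until the next checkpoint time $s$, both bounds are continuous, and they are globally Lipschitz in $\xi$, locally uniformly in $t$. So there is a unique solution on $[t_0,s)$.

Suppose there is a first time at which $\underline v=\overline v$. Then (11) holds up to that time, so the state is in $\mathcal C(t)$ by (iii). This contradicts (ii). Thus (11) holds on $[t_0,s)$. Since $|v|\le C_m$, the state has a limit at $s$, which lies in $\mathcal C(s)$ by (iii). Repeating the argument reaches $T$.

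If $\Phi$ is infinite, choose a countable dense subset. It gives the same $h^\pm$, because (5) is continuous in the checkpoints. Exhaust it by an increasing sequence of finite sets, and take a trajectory for each. Along a subsequence, the controls converge weakly-$*$ in $L^\infty$ and the states converge uniformly. Each of the countably many inequalities (10) passes to the limit, as does $|v|\le C_m$. The limit therefore satisfies (11). ∎

**Corollary 1.** *(Solution to Problem 1)* A rule of arity $k$ that is $C$-complete for some finite $C$ exists if and only if $k\ge m$.

*Proof.* Necessity is Thm. 1(i). For sufficiency, let $V_S$ be the interval (11) computed from the checkpoints of $S$. A chain of length at most $m$ draws on at most $m$ atomic formulae. So the intersection of the $V_S$ is the interval (11) of the whole specification. This rule is $C_m$-complete by Thm. 2(i), (iii) and (iv). ∎

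Suppose that system (1) has authority $C_m$ and that the specification is $1$-feasible from the initial state. By Thm. 2, the program
$$\min_{u\in U}\|u\|^2\quad\text{s.t.}\quad\gamma_1-p_1h^+\le L_f^mb+L_gL_f^{m-1}b\,u\le p_1h^--\gamma_1$$
remains feasible along its solutions, and every solution on $[0,T]$ satisfies the specification. As in [6], the cost is minimized pointwise in time. With $n$ checkpoints, $h^\pm$ are minima of $O(n^m)$ explicit affine functions of $\xi$. Formulae over intervals require an infimum over at most $m$ time variables for each tuple of formulae.

**Remark 2.** *(A feasibility test)* If $\Phi$ is coherent and $\xi^0\in\mathcal C(0)$, then $\Phi$ is $C_m$-feasible. Otherwise, it is not $1$-feasible, and the violated inequality identifies at most $m+1$ checkpoints that are responsible.

**Remark 3.** *(Other formulae and several outputs)* A formula built from predicates $\sigma(y-a)\ge0$ with conjunction, disjunction, always, eventually and until becomes a set of checkpoints once its disjuncts and witness times are chosen. Requirements at time $0$ are checked directly. Thm. 2 applies to each such choice, and Remark 2 tests it.

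If several outputs have highest derivatives that can be assigned independently, the theorem applies to each output. This covers box predicates. It covers Euclidean balls only through inscribed boxes, and it does not cover the constant-speed unicycle of [6].

### E. The Horizon

**Theorem 3.** Let $R>0$, and consider specifications that contain $\mathcal G_{[0,T]}(|y|\le R)$ and are $1$-feasible from the initial state.

(i) There is a constant $\kappa_m$, depending only on $m$, with the following property. If $H\ge\kappa_mR^{1/m}$, then computing $h^\pm$ only from the checkpoints in $(t,t+H]$ does not change the set of trajectories from the initial state that satisfy (11).

(ii) Suppose that a controller with $|v|\le C$ enforces all these specifications, and that at time $t$ it knows only the checkpoints up to $t+H$. Then $H\ge(m!\,R/C)^{1/m}$.

*Proof.* (i) Let $\rho=R^{1/m}$ and $\kappa_m\ge1$. We first show that, for large $\kappa_m$, every chain $A$ of length $k\le m$ satisfies
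$$e(A)\ge-3/2\quad\text{if }\xi\in\mathcal C(t)\text{ and }s_k>t+H.\tag{17}$$
Let $z$ satisfy the specification with $|z^{(m)}|\le1$, and let $w$ be a trajectory from $(t,\xi)$ given by Thm. 2(iv). On $[t,t+\rho]$ we have $|z-w|\le2\rho^m$ and $|(z-w)^{(m)}|\le C_m+1$. Taylor's formula and the equivalence of norms on polynomials of degree less than $m$ then give $|(z-w)^{(i)}|\le\kappa\rho^{m-i}$ there, for $i\le m$, with $\kappa=\kappa(m)$. Consider
$$y(s)=w(s)+\chi\!\left(\frac{s-t}{\rho}\right)\big(z(s)-w(s)\big).$$
This trajectory has state $\xi$ at $t$. It meets all later checkpoints, because it is a pointwise convex combination of $w$ and $z$. Its $m$-th derivative is bounded by some $\kappa'(m)$ on $[t,t+\rho]$ and by $1$ afterwards. Lemma 1(a) and $N\le m/H$ give $e(A)\ge-1-\kappa'm\rho/H$. This proves (17) when $\kappa_m\ge2m\kappa'$.

Now let a trajectory satisfy the truncated constraints, with $\xi(t_0)\in\mathcal C(t_0)$. Let $J$ be the interval of length $H/(2m(C_m+2))$ starting at $t_0$. We show by induction on $k$ that the trajectory satisfies (10), for $t\in J$ with $t<s_1$, for every chain $A$ of length $k$.

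We have $e_{k-1}\ge-C_m$. For $k=1$ this is the control bound. For $k\ge2$ it follows from the induction hypothesis and Lemma 2. Consider the initial part of $J$ on which $s_k>t+H$. There $e_k$ starts at or above $-3/2$ by (17). By (6), $\dot e_k\ge-m(C_m+2)/H$ while $e_k\ge-2$. Hence $e_k\ge-2$ and $\psi_k(A)\ge1$ on this part of $J$. By (9), the constraint of $A$ is then implied by that of $A_{k-1}$, or by the control bound if $k=1$. On the rest of $J$, the constraint of $A$ is imposed directly.

Thus the full constraint (11) holds on $J$, and the state stays in $\mathcal C(t)$. Starting at $t_0=0$ and repeating covers the whole trajectory. Conversely, the full constraint implies the truncated one.

(ii) Start at rest, and add either $y(T)\ge R$ or $y(T)\le-R$ to the bound $|y|\le R$. For large $T>H$, both specifications are $1$-feasible, by $\pm R\chi(t/T)$. The controller produces the same trajectory for both until $T-H$. So the two final outputs differ by at most $2CH^m/m!$, whereas they must differ by $2R$. ∎

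## V. Case Study

The gains (7) were chosen to give one proof for all $m$, and they only yield $\log C_m\le2^{O(m\log m)}$. For the double integrator $\ddot y=v$, we show that a factor of $23$ suffices. The margins are
$$e_1=\frac{2\sigma_1(y+\dot y\,\tau_1-a_1)}{\tau_1^2},\qquad e_2=\frac{2\sigma_1}{s_2-s_1}\left(\frac{y-a_1}{\tau_1}-\frac{y-a_2}{\tau_2}\right).$$
Take $c_2=\gamma_2=2$ and $c_1=4$, so that (8) gives $p_2=6$ and $\gamma_1=22$. Take $p_1=225$. The constraints are $|v|\le23$ and
$$\begin{aligned}\sigma_1v&\ge22-225\,(e_1+4)&&\text{for each checkpoint},\\ \sigma_1v&\ge22-225\,(e_1+6e_2+10)&&\text{for each chain of length two}.\end{aligned}\tag{18}$$

**Proposition 1.** For $m=2$, the rule (18) is $23$-complete.

*Proof.* Lemma 2 uses neither (7) nor the value of $p_1$, so it still applies. Along a satisfying trajectory with $|v|\le1$, we have $\psi_2\ge1$ and $\psi_1\ge3$. A constraint with $\psi_1\ge1/5$ is implied by $|v|\le23$. It therefore suffices to prove $(\mathrm P_1)$ with $1/5$ in place of $2$. The allowed interval then contains $[22,23]$ or $[-23,-22]$ on $\mathcal C(t)$, and the proofs of Thm. 2(iii), (iv) and Cor. 1 apply unchanged.

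Let $\Phi$ be finite and coherent, $t=0$, and $\xi\in\mathcal C(0)$. By Lemma 4, there is a $\xi_0'$ at which all chains of length two have margin at least $-1$. By symmetry, assume $\Delta:=2(\xi_0'-\xi_0)\ge0$. At $\xi$, each such chain $D$ then satisfies
$$e(D)\ge-1-\sigma_1\Delta/\pi(D),\qquad e(D)\ge-2.$$

If there is no checkpoint of sign $-1$, take $\xi_1$ large. Otherwise, take the greatest $\xi_1$ at which all of them have $e_1\ge-7/2$. Equality holds for one of them, with time $\beta$. All negative chains now have $\psi_1\ge1/2$.

Let $A$ be a positive chain with first time $\alpha$. Put $\eta=\max\{0,-1-e_2\}$ if $A$ has length two, and $\eta=0$ otherwise. Then
$$0\le\eta\le\min\{1,\Delta/\alpha^2\},\qquad\psi_1(A)\ge e_1+4-6\eta.$$
If $\alpha=\beta$, then (C1) gives $e_1\ge7/2$. Otherwise, the checkpoints at $\alpha$ and $\beta$ form a chain $D$, and the formulae for the margins give
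$$\alpha e_1-\tfrac72\beta=|\alpha-\beta|\,e(D).$$
If $\alpha<\beta$, then $e(D)\ge-2$ again gives $e_1\ge7/2$. In both of these cases $\psi_1(A)\ge3/2$.

If $\alpha>\beta$, then $D$ is negative. With $r=\beta/\alpha$, we have $e(D)\ge-1+\eta/r$, so
$$e_1\ge\tfrac72r+(1-r)\left(\frac\eta r-1\right)=\tfrac92r+\frac\eta r-1-\eta\ge\sqrt{18\eta}-1-\eta.$$
Hence $\psi_1(A)\ge3+\sqrt{18\eta}-7\eta$. This function is concave on $[0,1]$, and its values at the endpoints are $3$ and $\sqrt{18}-4>1/5$. ∎

Thus, for a double integrator, barriers on pairs of checkpoints handle any number of timed position bounds at a cost of at most a factor $23$ in acceleration. By Thm. 1, hard constraints on single formulae cannot do so at any finite cost.

## VI. Conclusion

For timed bounds on an output whose $m$-th derivative is freely assignable within a bound, a barrier QP can be made complete up to a constant factor in authority exactly when its constraints may combine at least $m$ formulae. The barriers are explicit, and when the output is confined to $[-R,R]$ they need a horizon of order $R^{1/m}$. Two questions remain open: the best factor for a given arity, and whether some bounded arity suffices for convex predicates that couple several outputs.
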